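# A Dimension Threshold for Committee Machines in Large-scale Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggregation models scale Gaussian process (GP) regression by splitting $n$ observations among $M$ experts and combining a few numbers from each. We ask whether so little communication can reproduce the accuracy of the full GP. The answer depends on the input dimension $d$, and it changes at $d\approx\log n$, up to a factor $\log\log n$. We first prove that aggregation can fail almost completely when $d=O(\log n)$. For a squared exponential kernel and uniform inputs, under random or spatial partition, every protocol that exchanges $n^{1/9}$ bits per expert has at least $M^{1-\delta}$ times the risk of the full GP. This holds for any number of rounds, even if a communication subset is shared for free. We then present a one-round committee whose risk is within a factor $1+\varepsilon$ of the full GP for every design, every partition and every Gaussian scale-mixture kernel. Its variance is calibrated at every test point. Each expert sends $(d\log n)^{O(d)}\varepsilon^{-6}$ numbers, however many degrees of freedom the full GP has.

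## 1. Introduction

Gaussian process regression (Rasmussen & Williams, 2006) supplies both a prediction and a measure of its uncertainty. Its cost on large datasets has motivated *aggregation models*, in which experts hold subsets of the data and report briefly on each test point. Examples are the product of experts and its generalization, (G)PoE (Hinton, 2002; Cao & Fleet, 2014), and the Bayesian committee machine and its robust version, (R)BCM (Tresp, 2000; Deisenroth & Ng, 2015). Nested kriging (Rullière et al., 2018) combines the reports optimally, but it needs all the inputs and their cross-covariances.

Liu et al. (2018) showed that the usual rules give misleading variances. They proposed the generalized robust BCM (GRBCM), whose experts share a random communication subset, in order to obtain consistent predictions for any partition of the remaining data. Consistency is a weak requirement, since a single growing random subset already meets it. A committee is meant to be as accurate as the full GP.

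Existing guarantees of this stronger kind fall into three groups.

* *Random partitions.* Averaging attains optimal rates when each subset is large compared with the degrees of freedom of the full model (Zhang et al., 2015; Hadji et al., 2022).
* *Local subsets.* Spatial experts and nearest neighbours attain optimal rates under regularity assumptions (Szabó et al., 2023; Allison et al., 2026). Both rely on gathering nearby observations in one place.
* *Inducing points.* Low-rank models can be fitted under any partition (Chen et al., 2013). Their guarantees require about as many inducing points as there are degrees of freedom (Musco & Musco, 2017), which is a power of $n$ for Matérn kernels.

The closest communication lower bounds concern an entire function (Zhu & Lafferty, 2018; Szabó & van Zanten, 2020) or an entire solution vector (Dagan et al., 2019; Vempala et al., 2020). They do not cover a committee that is told the test point and returns one prediction.

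This paper makes three contributions. We first prove a lower bound for all aggregation rules: in logarithmic dimension, a committee can be less accurate than a GP fitted to slightly more than one expert's share of the data (Theorem 1). We then construct a committee that matches the full GP in lower dimension, with no assumption on the partition or on the density of the inputs (Theorem 2). Together, these results locate the critical dimension up to a factor $\log\log n$ (Corollary 3).

## 2. Aggregation models reconsidered

### 2.1 The full GP and its risk

Let $f\sim\mathcal{GP}(0,k)$ and $y_j=f(x_j)+\xi_j$ for $1\le j\le n$, with independent Gaussian noise. The hyperparameters are known, and outputs are scaled so that the noise variance is one. We consider kernels
$$k(x,x')=\int_{[0,\infty)}e^{-t\|x-x'\|^2}\,\pi(dt),\tag{1}$$
where $\pi$ is a finite positive measure. Its mass $\kappa=k(x,x)>0$ is the signal-to-noise ratio. This class contains the squared exponential (SE), Matérn, rational quadratic and powered exponential kernels, and their sums. Separate length-scales are absorbed by rescaling the coordinates.

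For a set $S$ of observations, let $K_S$ be its kernel matrix and $v_S(x)$ the posterior variance of $f(x)$ given $S$. For $j\in S$ we have $v_S(x_j)=1-[(K_S+I)^{-1}]_{jj}$. The *degrees of freedom* of $S$ are
$$\operatorname{df}(S)=\operatorname{tr}K_S(K_S+I)^{-1}=\sum_{j\in S}v_S(x_j).\tag{2}$$
By eigenvalue interlacing, $\operatorname{df}(S)$ increases with $S$.

A prediction mean $\mu_{\mathcal A}$ has in-sample and out-of-sample risks
$$R_{\rm in}=\frac1n\sum_{j=1}^n\mathbb E\big(\mu_{\mathcal A}(x_j)-f(x_j)\big)^2,\qquad R_{\rm out}=\mathbb E\big(\mu_{\mathcal A}(x_*)-f(x_*)\big)^2 .$$
The second is defined for i.i.d. inputs and a fresh test point $x_*$ from the same distribution. Expectations include the prior, the noise, any random inputs and any randomization. The full GP minimizes both risks, and its values are written $R^{\rm full}$. The noise variance is not included in these risks, so matching them up to a factor is much stronger than consistency.

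### 2.2 Aggregation as communication

Put $m_0=n/M$. As in GRBCM, we allow a random communication subset $\mathcal D_c$ of $m_0$ observations to be known to everyone. The other observations are divided into unordered subsets $\mathcal D_1,\dots,\mathcal D_M$.

**Definition 1.** *In an aggregation with $B$ bits, expert $i$ knows $\mathcal D_i$, $\mathcal D_c$, the kernel, the test point and a common source of randomness. The experts broadcast at most $B$ bits in total, in any number of rounds. The prediction is any function of these bits and of the common information.*

There is no limit on computation, and the experts need not be GPs. With reports of finite precision, (G)PoE, (R)BCM and GRBCM are one-round examples.

**Definition 2.** *For i.i.d. inputs, a partition is pointwise if each observation is assigned independently, by a possibly randomized rule that sees only its input, and each expert receives a random input with probability at most $2/M$.*

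This includes the random partition. It also includes every balanced partition into regions, whether they are fixed in advance or fitted to an independent sample.

### 2.3 A limit on all aggregations

The next theorem shows that, in logarithmic dimension, no choice of pointwise partition, weights or messages can recover the full GP.

**Theorem 1.** *For every $\delta\in(0,1)$ there are a constant $C_\delta$ and a sequence of problems with $n\to\infty$ and*
$$d\le C_\delta\log n,\qquad M\ge n^{1/9},\qquad 1\le\kappa\le n^{C_\delta},$$
*in which $k$ is an isotropic SE kernel and the inputs are i.i.d. uniform on the vertices of a cube, such that the following holds. For every pointwise partition and every aggregation with $M^2$ bits,*
$$R\ \ge\ \tfrac1{16}\ \ge\ M^{1-\delta}R^{\rm full}$$
*for both $R=R_{\rm in}$ and $R=R_{\rm out}$. Moreover, a GP fitted to only $\lceil m_0M^\delta\rceil$ observations has $R_{\rm out}\to0$.*

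The proof is in Appendix A. We perturb $f$ by a function that equals one at the test point and is tiny at the other inputs. The pooled data reveal this perturbation. A short message cannot, because the listeners do not know which inputs the speaker holds. The Fourier estimate behind this step is in the spirit of the pattern matrix method (Sherstov, 2011).

**Remark 1.** The in-sample factor is almost the largest possible. Assign $\mathcal D_c$ to the first expert, and let each input be predicted by its owner alone. By (2), the risk is $n^{-1}\sum_i\operatorname{df}(\mathcal D_i)\le MR_{\rm in}^{\rm full}$. On these problems, no aggregation improves on that rule by more than $M^\delta$.

**Remark 2.** The large value of $\kappa$ can be exchanged for repeated inputs. Observe each input $T=\lceil\kappa\rceil$ times with noise variance $T$, and keep the copies together. Their averages form the same experiment, now with signal-to-noise ratio at most one and $n^{O(1)}$ observations.

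## 3. Ensemble committee machine

### 3.1 ECM

Scale the inputs into $[0,1)^d$, and choose an integer $J\ge1$ such that any two inputs satisfy
$$\|x-x'\|_\infty\le2^{2-J}\quad\Longrightarrow\quad k(x,x')\ge\kappa-1/n.\tag{3}$$
For a fixed SE or Matérn kernel, $J=O(\log n)$ works for every design. For any kernel, $J=b+3$ works if coordinates have $b$ binary digits.

The ensemble committee machine (ECM) replaces the communication subset by shared draws from the prior. It has three ingredients.

* (*Shared paths*) The common randomness provides $2s$ independent draws from $\mathcal{GP}(0,k)$. Let $\phi(x)\in\mathbb R^s$ hold the values of the first $s$, divided by $\sqrt s$. Define $\psi(x)$ in the same way from the other $s$.
* (*Nested windows*) For a dyadic cube $Q$, let $Q^+$ be the concentric cube with three times its side. For $0\le\ell\le J$, the window $S_\ell$ consists of the observations in $Q_\ell^+$, where $Q_\ell$ is the dyadic cube of side $2^{-\ell}$ containing $x_*$.
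* (*Additive reports*) For each $\ell$, every expert sends the contribution of its own observations to
$$G_\ell=\sum_{j\in S_\ell}\phi(x_j)\phi(x_j)^{\mathsf T},\qquad H_\ell=\sum_{j\in S_\ell}\phi(x_j)\psi(x_j)^{\mathsf T},\qquad c_\ell=\sum_{j\in S_\ell}\phi(x_j)y_j .$$

After adding the reports, the aggregator computes $w_\ell=(G_\ell+I)^{-1}\phi(x_*)$ and
$$\mu_\ell=w_\ell^{\mathsf T}c_\ell,\qquad \hat e_\ell=\|\psi(x_*)-H_\ell^{\mathsf T}w_\ell\|^2+w_\ell^{\mathsf T}G_\ell w_\ell .\tag{4}$$
Thus the first ensemble builds a predictor and the second measures its error. We add the prior as one more candidate, with $\mu_{J+1}=0$ and $\hat e_{J+1}=\kappa$. ECM returns the pair $(\mu_{\mathcal A},v_{\mathcal A})=(\mu_\ell,\hat e_\ell)$ with the smallest $\hat e_\ell$. Its predictive variance for a new noisy observation is $v_{\mathcal A}+1$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k$ have the form (1), let the inputs satisfy (3), and let $\varepsilon\in(0,1)$. Put*
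$$L=\log\big(16n(1+\kappa)\big),\qquad s=\big\lceil (CdL^3)^d\,J\,\varepsilon^{-3}\big\rceil .$$
*Then the following hold for every partition among any number of experts.*

*(a) Fix any $x_*\in[0,1)^d$. Given the shared paths, $f(x_*)-\mu_{\mathcal A}(x_*)$ is a centred Gaussian variable, with variance $e$ say. With probability at least $1-n^{-10}$,*
$$(1-\varepsilon)e\le v_{\mathcal A}\le(1+\varepsilon)e .$$

*(b) For every design, $R_{\rm in}\le(1+\varepsilon)R_{\rm in}^{\rm full}$.*

*(c) For every input distribution under which (3) holds almost surely,*
$$R_{\rm out}\le\big(1+(1+\kappa)^2\varepsilon\big)R_{\rm out}^{\rm full}.$$

The proof is in Appendix B. Its main step shows that, on average over any design, each prediction needs only a window with polylogarithmically many degrees of freedom. Such a window may hold a very large number of observations, scattered over all the experts. A small ensemble still represents it accurately.

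**Remark 3.** The inputs may be clustered, repeated, or supported on a curve or a fractal. No expert needs to know their distribution. The experts may have bounded size, and the partition may be adversarial.

**Remark 4.** The formula for $\mu_\ell$ is the analysis step of a local ensemble Kalman filter (Hunt et al., 2007), and estimating kriging errors by simulation is classical. The weak influence of distant data is the screening effect, proved for regular or well-spread designs by Stein (2002) and Schäfer et al. (2021). To treat arbitrary designs, we split the kernel as in Ewald (1921) and use the conjugation argument of Combes & Thomas (1973).

### 3.2 Complexity

Each expert sends one message of $(J+1)s(2s+1)$ numbers. For a fixed Matérn kernel of smoothness $\nu$, and fixed $d$ and $\varepsilon$, this is polylogarithmic in $n$. By comparison, the full GP on a regular design has about $n^{d/(2\nu+d)}$ degrees of freedom.

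The messages are sums over observations. They can therefore be merged along any tree, or updated when data are inserted or deleted. An expert with $n_i$ points uses $O((n_i+J)s^2)$ operations to form the sums, and evaluating (4) takes $O(Js^3)$. These counts exclude the evaluation of the shared paths, whose cost depends on the sampler.

**Corollary 3.** *Consider kernels (1) with $|\log\kappa|=O(\log n)$ and inputs with $J=O(\log n)$.*

*(i) If $d=o(\log n/\log\log n)$, then one message of $n^{o(1)}$ bits per expert achieves $R_{\rm in}\le(1+o(1))R_{\rm in}^{\rm full}$ for every design and every partition.*

*(ii) For some such problems with $d=O(\log n)$, every aggregation with $n^{1/9}$ bits per expert has $R_{\rm in}\ge n^{1/10}R_{\rm in}^{\rm full}$ under every pointwise partition.*

The proof is in Appendix C.

## 4. Conclusions

Below dimension $\log n/\log\log n$, short messages recover the accuracy of the full GP under any partition, together with a calibrated variance. At dimension $O(\log n)$, they may gain almost nothing over a single expert.

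These results concern communication, with known hyperparameters and risks averaged over the prior. The constants are large, and we make no empirical claims. It remains open to remove the factor $\log\log n$, to find the best dependence on $\varepsilon$, and to learn the hyperparameters within a similar budget.

## A. Proof of Theorem 1

Throughout the appendices, $C$ denotes absolute constants whose values may change.

### A.1 Short messages cannot detect a small shift

The *thinned view* of $z\in\mathbb R^q$ is the pair $(V,(z+\xi)_V)$. Here $V$ is a uniformly random subset of $\{1,\dots,q\}$, and $\xi\sim\mathcal N(0,I)$ is independent of $V$. For a measurable set $A$ of views, let $a_A(z)$ be the probability that the thinned view of $z$ lies in $A$.

**Lemma 4.** *Let $\mathcal F$ be a family of at most $2^B$ sets of views, with $B\ge1$. Let $\|h\|_\infty\le\gamma$, where $0<\gamma\le1$. Define*
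$$\Delta(z)=\max_{\mathcal E}\Big|\sum_{A\in\mathcal E}\big(a_A(z+h)-a_A(z)\big)\Big|,$$
*where $\mathcal E$ ranges over the subfamilies of $\mathcal F$ whose members are pairwise disjoint. If $z$ is Gaussian with any mean and covariance $\succeq\rho^2I$, then for every $W>0$,*
$$\mathbb E\Delta(z)\le C\gamma B+2e^{-B}+3q/W+W\sqrt q/\rho .$$

*Proof.* Note that $0\le\Delta\le1$. Adding to $z$ an independent uniform point of $[0,W)^q$ changes its law by at most $W\sqrt q/\rho$ in total variation. The new law is a mixture of uniform laws on cubes of side $W$. After translating the sets in $\mathcal F$, it suffices to obtain the first three terms for $z$ uniform on $[0,W)^q$.

Reduce the observed values modulo $W$. For the views of $z$ and $z+h$, the probabilities that this changes anything add up to at most
$$q(2\mathbb E|\xi_1|+1)/W\le3q/W .$$
At this cost, we may treat each $a_A$ as a function on the torus $(\mathbb R/W\mathbb Z)^q$ with its uniform probability measure.

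Let $g_V(y)=\mathbf 1_A(V,y_V)$. Its Fourier coefficient $\hat g_V(\omega)$, for $\omega\in(2\pi/W)\mathbb Z^q$, vanishes unless $V$ contains the support of $\omega$. That event has probability $2^{-\|\omega\|_0}$. Since $\hat a_A(\omega)=e^{-\|\omega\|_2^2/2}\,\mathbb E_V\hat g_V(\omega)$, the Cauchy–Schwarz inequality gives
$$|\hat a_A(\omega)|^2\le e^{-\|\omega\|_2^2}2^{-\|\omega\|_0}\,\mathbb E_V|\hat g_V(\omega)|^2\le e^{-\|\omega\|_1}\,\mathbb E_V|\hat g_V(\omega)|^2 .\tag{5}$$
The last step applies $u^2+\log2\ge|u|$ to each nonzero coordinate.

Fix a real even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put $\eta=4\gamma B$ and
$$(Ta)(z)=\int a(z+\theta h/\eta)\,\chi(\theta)\,d\theta .$$
The Fourier multiplier of $T$ is $\hat\chi(\omega\cdot h/\eta)$, which equals one when $\|\omega\|_1\le4B$. By (5) and Parseval's identity,
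$$\|a_A-Ta_A\|_2\le e^{-2B}.$$

For a disjoint subfamily $\mathcal E$, the function $a=\sum_{A\in\mathcal E}a_A$ takes values in $[0,1]$. Hence, for every $z$,
$$|Ta(z+h)-Ta(z)|\le\int|\chi(\theta-\eta)-\chi(\theta)|\,d\theta\le\eta\|\chi'\|_1 .$$
It follows that
$$\Delta(z)\le\eta\|\chi'\|_1+\sum_{A\in\mathcal F}\big(|a_A-Ta_A|(z)+|a_A-Ta_A|(z+h)\big).$$
The sum has expectation at most $2\cdot2^Be^{-2B}\le2e^{-B}$. ∎

### A.2 The problems

Fix an integer $b$ that is sufficiently large in terms of $\delta$, and let $p\to\infty$ through multiples of $b$. Put
$$d=bp,\qquad \gamma=\Big(\frac{40\log b}{b}\Big)^{p/2},\qquad M=\lfloor b^{p/8}\rfloor,\qquad m_0=\Big\lfloor\frac{\gamma^{-2}}{200}\Big\rfloor,\qquad n=Mm_0 .$$
The inputs are uniform on $\{-1,1\}^d$. With $\Lambda=2^{d/2}$ and $t=4^{-b^2}$, take
$$k(x,x')=\Lambda t^{-p}\prod_{a=1}^d(1+tx_ax'_a)=\sum_{E\subseteq\{1,\dots,d\}}\Lambda t^{|E|-p}x_Ex'_E,$$
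where $x_E=\prod_{a\in E}x_a$. On the cube, this is the SE kernel
$$\kappa\Big(\frac{1-t}{1+t}\Big)^{\|x-x'\|^2/4},\qquad \kappa=\Lambda t^{-p}(1+t)^d .$$
For large $p$ we have $M\le n\le M^9$, while $d$ and $\log\kappa$ are proportional to $p$. This gives the stated bounds on $d$, $M$ and $\kappa$.

### A.3 Risk of the full GP

Let $r$ be the number of monomials $x_E$ with $|E|\le p+p/b$. For large $b$ and $p$,
$$r\le(eb)^{p+p/b}\le(3b)^p,\qquad r/m_0\le400(120\log b)^p\le M^{\delta/2}.$$
The part of $f$ of higher degree has variance at most $\Lambda2^dt^{p/b}=2^{-d/2}\le1/n$ at each point.

Take $N$ observations, where $m_0M^\delta\le N\le n$. The vector of the $r$ monomials has identity second moment and squared norm $r$. By the matrix Chernoff bound (Tropp, 2012), the sum of its $N$ outer products is $\succeq(N/2)I$, except with probability $re^{-N/(8r)}$.

On that event, least squares gives, at every point of the cube, weights $u$ that reproduce all $r$ monomials and satisfy $\|u\|^2\le2r/N$. Their mean squared error is at most
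$$\|u\|^2+\frac1n(1+\|u\|_1)^2\le3\|u\|^2+\frac2N\le\frac{8r}N .$$
The posterior mean does at least as well, and its mean squared error never exceeds $\kappa$. Since $N/r\ge M^{\delta/2}$, both of its risks are at most
$$8r/N+\kappa re^{-N/(8r)}\le9r/N$$
for large $p$. For $N=n$ this is at most $M^{-1+\delta}/16$. For $N=\lceil m_0M^\delta\rceil$ it tends to zero.

### A.4 Generating the data by thinning

Draw a uniform test point $x_*$, and reveal a noisy observation $y_*$ of $f(x_*)$ to everyone. We call this observation and $\mathcal D_c$ *public*. The experts hold $N_0$ further observations.

Taking $N_0=n-m_0$ bounds $R_{\rm out}$ from below. Taking $N_0=n-m_0-1$, and letting the expert assigned to $x_*$ treat $(x_*,y_*)$ as its own, reproduces the in-sample error at an observation outside $\mathcal D_c$. Such observations form a fraction $1-1/M$ of the data. It is therefore enough to prove a mean squared error of at least $0.075-o(1)$ in both cases.

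Draw $4n$ i.i.d. *candidate* inputs, and assign them to experts by the pointwise rule. Keep each candidate independently with probability $1/2$. The experts announce how many they have kept. The common randomness then selects $N_0$ of the kept candidates uniformly, naming each by its expert and its rank in that expert's list. The given aggregation is run on the selected observations. If too few were kept, an event of probability $o(1)$, the output is zero.

The selected indices are independent of the candidates' values, so the selected data have the required law. The enlarged protocol uses at most $B=2M^2$ bits. Given the candidates and their assignments, the private information of expert $i$ is the thinned view of $z^{(i)}$, the vector of values of $f$ at its candidates.

### A.5 A good event for the inputs

Let $g(x,x')=(x\cdot x'/d)^p=\langle\Phi(x),\Phi(x')\rangle$, where $\|\Phi(x)\|=1$. Expanding the power gives
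$$g(x,x')=\sum_{|E|\le p}c_Ex_Ex'_E,\qquad c_E\ge0,\qquad\sum_Ec_E=1 .$$
Hence $k-\Lambda g$ is positive semidefinite. The function $h=g(\cdot,x_*)$ satisfies $h(x_*)=1$, and its squared norm in the reproducing kernel Hilbert space of $k$ is at most $1/\Lambda$.

We claim that the following hold with probability $1-o(1)$.

1. Each expert has at most $16m_0$ candidates.
2. We have $|h|\le\gamma$ at every candidate and at every input of $\mathcal D_c$.
3. For each candidate $x$, the vector $\Phi(x)$ has squared distance at least $1/2$ from the span of the features of the public inputs and of the other candidates of the same expert.

Property 1 follows from the Chernoff bound, since each expected count is at most $8m_0$. For independent uniform $x,x'$, Hoeffding's inequality gives
$$\mathbb P\big(|g(x,x')|>\gamma\big)\le2b^{-20p},\tag{6}$$
and Property 2 follows by a union bound.

Property 3 is a quantitative analogue of the independence of random evaluation vectors studied by Abbe et al. (2015). Let $P$ be a fixed orthogonal projection of rank at most $\gamma^{-2}/8$. Suppose that $A=\{x:\|P\Phi(x)\|^2\ge1/2\}$ has probability $\alpha>0$, and put $\Sigma=\mathbb E[\Phi(x)\Phi(x)^{\mathsf T}\mid x\in A]$. The trace of $\Sigma^2$ is the mean of $g(x,x')^2$ over independent points of $A$. By Cauchy–Schwarz and (6),
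$$\frac14\le(\operatorname{tr}P\Sigma)^2\le\frac{\gamma^{-2}}8\operatorname{tr}\Sigma^2\le\frac{\gamma^{-2}}8\Big(\gamma^2+\frac{2b^{-20p}}{\alpha^2}\Big).$$
Thus $\alpha^2\le2b^{-19p}$.

For a given candidate, the other inputs and their assignments determine $M$ spans, one for each expert, and these are independent of the candidate. Under Property 1, the relevant span has dimension at most $17m_0\le\gamma^{-2}/8$. A union bound over the $4nM$ pairs of a candidate and an expert proves the claim.

Fix inputs and assignments with these properties. By Property 3 and $k\succeq\Lambda g$, each coordinate of $z^{(i)}$ has variance at least $\Lambda/2$ given the other coordinates and the values of $f$ at the public inputs. The precision matrix of $z^{(i)}$ given those public values therefore has trace at most $32m_0/\Lambda\le2n/\Lambda$. Consequently,
$$\operatorname{Cov}\big(z^{(i)}\mid f\text{ at the public inputs}\big)\succeq\frac{\Lambda}{2n}I .\tag{7}$$

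### A.6 Shifting the data one expert at a time

Consider the joint law of $f(x_*)$, the public labels, all random coins and the transcript. Call it $\mathbb P_0$ when the labels are generated from $f$, and $\mathbb P_1$ when they are generated from $f+h$. In both cases $f\sim\mathcal{GP}(0,k)$. We pass from $\mathbb P_0$ to $\mathbb P_1$ in $M+1$ steps.

First shift the public labels. The shift has squared length at most $1+m_0\gamma^2\le1.005$, so it costs less than $0.39$ in total variation.

Next shift the labels of each expert $i$ in turn. Fix the public labels and the coins. The private views that produce a given transcript form a product set, because each bit depends only on earlier bits and on the speaker's view. Let $\mathcal F$ consist of the $i$th factors of these sets. Then $|\mathcal F|\le2^B$.

For any fixed views of the other experts, the factors belonging to the compatible transcripts are disjoint. Conditionally on $f$ and on those views, the step therefore costs at most $\Delta(z^{(i)})$. Apart from the fixed inputs, the function $\Delta$ depends only on the public labels and the coins. Given these and the values of $f$ at the public inputs, $z^{(i)}$ is Gaussian and satisfies (7).

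Lemma 4 with $W=n^2$ now bounds the total cost of these $M$ steps by
$$M\big(C\gamma M^2+2e^{-2M^2}+3/n+2n^3\Lambda^{-1/2}\big).$$
This tends to zero for large $b$, because
$$\gamma M^3\le\big(\sqrt{40\log b}\;b^{-1/8}\big)^p,\qquad M/n=1/m_0,\qquad Mn^3\Lambda^{-1/2}\le\big(b^82^{-b/4}\big)^p .$$
So the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $0.39+o(1)$.

Let $\beta=\mathbb P_0(|\mu_{\mathcal A}-f(x_*)|<1/2)$. The laws of $f$ and $f+h$ differ by at most $\Lambda^{-1/2}$ in total variation, so
$$\mathbb P_1\big(|\mu_{\mathcal A}-f(x_*)-1|<1/2\big)\ge\beta-o(1).$$
These two events are disjoint. Hence $2\beta\le1.39+o(1)$, and $\beta\le0.7$ for large $p$. Averaging over the inputs gives a mean squared error of at least $0.3/4-o(1)=0.075-o(1)$, as required. ∎

## B. Proof of Theorem 2

In this appendix, $Z$ is any design of $N\le n+1$ points, so that $e^L\ge8N(1+\kappa)$. Put
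$$p=\lceil270\,dL^3\rceil,\qquad r=p^d+2,\qquad D=6\cdot8^dJr/\varepsilon .$$
The choice of $s$ in the theorem ensures $s\ge C_0D/\varepsilon^2$ for any prescribed absolute constant $C_0$.

We use the following fact. If $K,F,E$ are positive semidefinite, then
$$\operatorname{tr}(K+I)^{-1}-\operatorname{tr}(K+F+E+I)^{-1}\le\operatorname{rank}F+\operatorname{tr}E .\tag{8}$$
Adding $F$ lowers the inverse by a positive semidefinite matrix of norm at most one and rank at most $\operatorname{rank}F$. Adding $E$ then lowers its trace by $\int_0^1\operatorname{tr}[(K+F+aE+I)^{-2}E]\,da\le\operatorname{tr}E$.

### B.1 Screening in an arbitrary design

**Lemma 5.** *Let $A\subseteq S\subseteq Z$. Suppose that $S$ lies in a cube of side $3\rho$, and that every point of $A$ is at distance at least $\rho$ from $Z\setminus S$. Then*
$$\sum_{j\in A}\big(v_S(x_j)-v_Z(x_j)\big)\le r .$$

*Proof.* Put $\tau=4L^3/\rho^2$. Split (1) as $k=k^{\rm lo}+k^{\rm hi}$, according to whether $t<\tau$ or $t\ge\tau$. Write $v^{\rm hi}$ for posterior variances under $k^{\rm hi}$, and let $P=(K_Z^{\rm hi}+I)^{-1}$.

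*Step 1: decay of $P$.* Let $\|\theta\|^2=\tau/L$ and $t\ge\tau$. For $\omega\sim\mathcal N(0,2tI)$, the product formula for cosines gives
$$\cosh(\theta\cdot z)\,e^{-t\|z\|^2}=e^{\|\theta\|^2/(4t)}\,\mathbb E\Big[\cos(\omega\cdot z)\cos\frac{\omega\cdot\theta}{2t}\Big].$$
The variable $\omega\cdot\theta/(2t)$ has variance at most $1/(2L)$, so its cosine is negative with probability at most $2e^{-2L}$. For real $u$ we also have
$$0\le\sum_{i,j}u_iu_j\cos\big(\omega\cdot(x_i-x_j)\big)\le N\|u\|^2 .$$
Let $U=\operatorname{diag}(e^{\theta\cdot x_j})$. The symmetric part of $UK_Z^{\rm hi}U^{-1}$ has entries $\cosh(\theta\cdot(x_i-x_j))\,k^{\rm hi}(x_i,x_j)$. Integrating over $t$ yields
$$u^{\mathsf T}U(K_Z^{\rm hi}+I)U^{-1}u\ge(1-4N\kappa e^{-2L})\|u\|^2\ge\tfrac12\|u\|^2 .$$
Thus $\|UPU^{-1}\|\le2$. Taking $\theta$ along $x_i-x_j$ gives
$$|P_{ij}|\le2\exp\big(-2L\|x_i-x_j\|/\rho\big).$$

*Step 2: removing the distant data.* Let $O=Z\setminus S$. By the Schur complement formula,
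$$v_S^{\rm hi}(x_j)-v_Z^{\rm hi}(x_j)=P_{jO}P_{OO}^{-1}P_{Oj}.$$
Since $P_{OO}\succeq(1+N\kappa)^{-1}I$, the sum of these terms over $j\in A$ is at most $4N^2(1+N\kappa)e^{-4L}\le1$.

*Step 3: restoring the smooth part.* Centre the cube at the origin. The matrix $K_S^{\rm lo}$ is the Gram matrix of the functions $\omega\mapsto e^{i\omega\cdot x_j}$ under the measure $\int_{t<\tau}\mathcal N(0,2tI)\,\pi(dt)$. In each component, $\omega\cdot x_j$ has variance at most $18dL^3$. By Taylor's theorem, the squared distance of each function from the polynomials in $\omega$ of degree less than $p$ is at most
$$\kappa\,\frac{(18dL^3)^p(2p-1)!!}{(p!)^2}\le\kappa\,\frac{(36dL^3)^p}{p!}\le\kappa e^{-p}\le\frac1N .$$
Orthogonal projection onto these polynomials writes $K_S^{\rm lo}=F+E$, with both terms positive semidefinite, $\operatorname{rank}F\le p^d$ and $\operatorname{tr}E\le1$. By (8),
$$\sum_{j\in S}\big(v_S(x_j)-v_S^{\rm hi}(x_j)\big)\le p^d+1 .$$
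Monotonicity of the matrix inverse shows that every term of this sum is nonnegative, and that $v_Z(x_j)\ge v_Z^{\rm hi}(x_j)$. Adding the bound from Step 2 proves the lemma. ∎

### B.2 Windows with few degrees of freedom suffice

**Lemma 6.** *Let $Z$ satisfy (3). For each $j\in Z$, one of the $J+1$ windows of $Z$ around $x_j$, denoted $S(j)$, has $\operatorname{df}(S(j))\le D$, and these windows satisfy*
$$\sum_{j\in Z}\big(v_{S(j)}(x_j)-v_Z(x_j)\big)\le\frac\varepsilon3\sum_{j\in Z}v_Z(x_j).$$

*Proof.* Identify a cube with the points of $Z$ that it contains. Call a dyadic cube $Q$ *heavy* if $\operatorname{df}(Q^+)>D$.

No cube of level $J$ is heavy. Indeed, by (3), conditioning on $f$ at one point of such a window leaves variance at most $2/n$ at each other point. Then (8) gives $\operatorname{df}(Q^+)\le3$.

Let $S(j)=Q^+$, where $Q$ is the largest dyadic cube containing $x_j$ that is not heavy. If $Q$ has level zero, then $S(j)=Z$ and there is no loss. Otherwise $Q$ is a child of a heavy cube. By Lemma 5, all the points of $Q$ together contribute at most $r$. The total loss is therefore at most $2^dr$ times the number of heavy cubes.

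To count the heavy cubes of level $\ell$, divide them into $4^d$ classes by their integer coordinates modulo four. Windows within a class are at distance at least $2^{-\ell}$ from one another. Suppose that a class has $q$ heavy cubes, and let $Z'$ be the union of their windows. Apply Lemma 5 in the design $Z'$ with $A=S=Q^+$, and sum over the class. By (2),
$$\operatorname{df}(Z)\ge\operatorname{df}(Z')\ge q(D-r)\ge qD/2 .$$
Over all levels, there are thus at most $2\cdot4^dJ\operatorname{df}(Z)/D$ heavy cubes. The total loss is at most $2\cdot8^dJr\operatorname{df}(Z)/D=(\varepsilon/3)\operatorname{df}(Z)$. ∎

### B.3 Calibration

Fix the inputs and $x_*$. Candidate $\ell\le J$ is the linear predictor with weights $u_j=\phi(x_j)^{\mathsf T}w_\ell$ for $j\in S_\ell$. Given $\phi$, its mean squared error is
$$e_\ell=a_\ell+\|u\|^2,\qquad a_\ell=\operatorname{Var}\Big(f(x_*)-\sum_ju_jf(x_j)\Big).$$
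Put $e_{J+1}=\kappa$. The second ensemble is independent of the first, so (4) reads
$$\hat e_\ell=\zeta_\ell\,a_\ell+\|u\|^2,\qquad \zeta_\ell\sim\chi_s^2/s\ \text{ given }\phi .\tag{9}$$
All the $\zeta_\ell$ lie in $[1-\varepsilon,1+\varepsilon]$, except with probability $2(J+1)e^{-s\varepsilon^2/8}\le n^{-10}$.

The selected index $\hat\ell$ does not depend on the labels. Given both ensembles, the prediction error is therefore $\mathcal N(0,e_{\hat\ell})$. This proves (a).

### B.4 ECM matches every window with few degrees of freedom

**Lemma 7.** *If a window $S=S_\ell$ around $x_*$ has $\operatorname{df}(S)\le D$, then $\mathbb Ee_{\hat\ell}\le(1+\varepsilon/3)\,v_S(x_*)$.*

*Proof.* Let $\Sigma$ be the covariance of $(f(x_*),(f(x_j))_{j\in S})$, and let $\tilde\Sigma$ be its sample version from the first ensemble. Put $\Omega=\Sigma+\operatorname{diag}(0,I)$, which is positive definite, and $\Gamma=\Omega^{-1/2}\Sigma\Omega^{-1/2}$. Then $\|\Gamma\|\le1$. With $k_*=(k(x_j,x_*))_{j\in S}$,
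$$\operatorname{tr}\Gamma=1+|S|-\operatorname{tr}\big(K_S-k_*k_*^{\mathsf T}/\kappa+I\big)^{-1}\le1+D .$$

We use the following result of Koltchinskii & Lounici (2017). If $\tilde\Gamma$ is the sample covariance of $s$ independent $\mathcal N(0,\Gamma)$ vectors and $\|\Gamma\|\le1$, then for $\lambda\ge1$, with probability at least $1-e^{-\lambda}$,
$$\|\tilde\Gamma-\Gamma\|\le C\Big(\sqrt{(\operatorname{tr}\Gamma+\lambda)/s}+(\operatorname{tr}\Gamma+\lambda)/s\Big).$$
Take $\lambda=D$ and $\eta=\varepsilon/40$. Except with probability $e^{-D}$, we obtain
$$-\eta\Omega\preceq\tilde\Sigma-\Sigma\preceq\eta\Omega .$$

The mean squared error of weights $u$ is the quadratic form of $\Omega$ at $(1,-u)$, and its minimum is $v_S(x_*)$. Replacing $\Sigma$ by $\tilde\Sigma$ turns this form into
$$\Big\|\phi(x_*)-\sum_ju_j\phi(x_j)\Big\|^2+\|u\|^2,$$
which the weights of candidate $\ell$ minimize. On the event above, therefore,
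$$e_\ell\le\frac{1+\eta}{1-\eta}\,v_S(x_*)\le(1+3\eta)\,v_S(x_*).$$
Off that event we use $e_{J+1}=\kappa$. We always have
$$v_S(x_*)\ge\kappa/(1+n\kappa).\tag{10}$$
To see this, reveal $f-k(\cdot,x_*)f(x_*)/\kappa$. Each observation is then a noisy multiple of $f(x_*)$, with a coefficient of modulus at most one. Since $e^{-D}(1+n\kappa)\le\eta$, we conclude that
$$\mathbb E\min_ie_i\le(1+4\eta)\,v_S(x_*).$$

Let $Y_\pm=\max(1,\zeta_0^{\pm1},\dots,\zeta_J^{\pm1})$. By (9), $e_{\hat\ell}\le Y_+Y_-\min_ie_i$. For an integer $2\le q<s/2$, the chi-squared moments satisfy $\mathbb E\zeta^{q}\le(1+2q/s)^q$ and $\mathbb E\zeta^{-q}\le(1-2q/s)^{-q}$. Hölder's inequality gives
$$\mathbb E[Y_+Y_-\mid\phi]\le(J+2)^{2/q}\,\frac{1+2q/s}{1-2q/s}\le1+4\eta$$
for $q=\lceil2\log(J+2)/\eta\rceil$ and large $C_0$. Finally, $(1+4\eta)^2\le1+\varepsilon/3$. ∎

### B.5 The two risks

For (b), let $Z$ be the training design. Apply Lemma 7 at each $x_j$ with the window $S(j)$ of Lemma 6. This gives
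$$R_{\rm in}\le(1+\varepsilon/3)^2R_{\rm in}^{\rm full}\le(1+\varepsilon)R_{\rm in}^{\rm full}.$$

For (c), let $Z$ consist of $n+1$ i.i.d. inputs. When $x_j$ is the test point and $Z\setminus j$ is the training design, $S(j)\setminus j$ is one of the windows of ECM. It has at most $D$ degrees of freedom.

For $j\in S$, the one-observation update gives $v_{S\setminus j}(x_j)=F(v_S(x_j))$, where $F(a)=a/(1-a)$. On the relevant interval $[0,\kappa/(1+\kappa)]$ we have $F(a)\ge a$ and $0\le F'\le(1+\kappa)^2$. Lemma 6 therefore implies
$$\sum_{j\in Z}v_{S(j)\setminus j}(x_j)\le\Big(1+\frac{(1+\kappa)^2\varepsilon}3\Big)\sum_{j\in Z}v_{Z\setminus j}(x_j).$$
Apply Lemma 7 for each $j$ and take expectations. By exchangeability,
$$R_{\rm out}\le\Big(1+\frac\varepsilon3\Big)\Big(1+\frac{(1+\kappa)^2\varepsilon}3\Big)R_{\rm out}^{\rm full}\le\big(1+(1+\kappa)^2\varepsilon\big)R_{\rm out}^{\rm full}.\qquad∎$$

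## C. Proof of Corollary 3

For (i), take $\varepsilon=1/\log n$. Then $s=\exp(O(d\log\log n))=n^{o(1)}$, so it remains to round the messages.

Let $N=(ns(\kappa+1/\kappa)/\varepsilon)^{C}$ with $C$ large. Except with probability $e^{-N}$, the labels, $f(x_*)$ and all the values of $\phi$ and $\psi$ in use have modulus at most $N$. Each expert truncates its entries at $\pm nN^2$ and rounds them to multiples of $N^{-C'}$. The aggregator clips its mean to $[-N,N]$, so the exceptional event contributes $o(\kappa/(1+n\kappa))$ to the risk.

Since $G_\ell+I\succeq I$, the quantities in (4) have local Lipschitz constants $N^{O(1)}$ outside that event. For large $C'$, rounding changes each $\mu_\ell$ and $\hat e_\ell$ by at most $1/N$. The selected index still ignores the labels, and it satisfies
$$e_{\hat\ell}\le Y_-\big(Y_+\min_ie_i+2/N\big).$$
By (10), these changes multiply the bound of Lemma 7 by $1+o(1)$. Each entry takes $O(\log N)=O(\log n)$ bits, which proves (i).

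For (ii), apply Theorem 1 with $\delta=1/10$, and map the cube affinely onto $\{0,1/2\}^d$. Condition (3) then holds with $J=4$. The experts send at most $Mn^{1/9}\le M^2$ bits, and $M^{9/10}\ge n^{1/10}$. ∎
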